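\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bPhi}{\mathbf{\Phi}}

\begin{document}
\title{Light-Weight Genotyping Designs\\ Below the Disjunct Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A pooled carrier screen has to find up to $d$ carriers among $n$ specimens while sampling each specimen only a few times. Erlich, Gordon, Brand, Hannon and Mitra showed that a $d$-disjunct design with $d+1$ samples per specimen needs $\sqrt{d(d+1)n}$ queries, and built one with about $(d+1)\sqrt n$. We show that exact recovery is possible below their bound, with the same weight and the same yes/no answers. For every fixed $d\ge3$, the least number of queries over all designs and all decoders is $(1+o(1))\sqrt{d(d-1)n}$, and the excess over $\sqrt{d(d-1)n}$ lies between $\Omega(n^{1/3})$ and $O(n^{1/2-\delta})$ for some $\delta=\delta(d)>0$. Our design is built deterministically in polynomial time and decoded in linear time. The result determines the asymptotic size of the largest $d$-union-free $(d+1)$-uniform hypergraph, which was left open by Liu, Shangguan and Zhang.
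\end{abstract}

\section{INTRODUCTION}

Carriers of a given risk allele are rare, so a large genetic screen can save most of its sequencing work by querying pools of specimens. Two quantities govern the price of such a screen. One is the number of queries, $t$, since every pool needs a barcode. The other is the {\it weight}, $w$, the number of pools that receive each specimen, which determines the robot time and the sequencing capacity.

Erlich {\it et al.} \cite{erlich} studied this trade-off for $d$-disjunct designs. In these designs, if there are at most $d$ carriers, every other specimen appears in a negative pool. The smallest useful weight is $d+1$, and they called designs of that weight {\it light}. They proved that a light $d$-disjunct design for $n$ specimens, with no pool of size one, satisfies
\begin{equation}\label{eq:old}
 t\ge\sqrt{d(d+1)n},
\end{equation}
and they used the Chinese Remainder Theorem to reach $t=(1+o(1))(d+1)\sqrt n$ for fixed $d$.

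Disjunction is sufficient for exact recovery, but it is not necessary. It is enough that different sets of carriers give different outcomes. We therefore ask: {\it how many queries does a design of weight $d+1$ need if any decoder may be used?} For every $d\ge3$ the answer is $(1+o(1))\sqrt{d(d-1)n}$ (Theorem~\ref{thm:main}). Up to lower-order terms, this is what (\ref{eq:old}) demands for $d-1$ carriers at weight $d$. Our design begins with such a design for $d-1$ carriers and sends one more sample of each specimen to a group of only $o(\sqrt n)$ additional pools. These few pools pay for the last carrier.

\subsection{Related work}
Disjunct and separable matrices go back to Kautz and Singleton \cite{ks}. In extremal set theory they are called cover-free and union-free families. Among disjunct designs, (\ref{eq:old}) is asymptotically tight by Wilson's theorem on Steiner systems \cite{wilson}. Inan, Kairouz and \"Ozg\"ur \cite{iko} extended it to columns of unequal weights at most $d+1$.

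A design that identifies $d$ carriers is $(d-1)$-disjunct. For columns of weight $d+1$, the theorem of Frankl and F\"uredi on cover-free families \cite{ff87} therefore gives $t\ge(1-o(1))\sqrt{d(d-1)n}$ when $d\ge3$. The leading term of our lower bound is theirs. To our knowledge, no design of this weight with a constant below $\sqrt{d(d+1)}$ was known. For $d=2$ and columns of weight three there is none \cite{ff84}.

The closest work is that of Liu, Shangguan and Zhang \cite{lsz}. Improving on Shangguan and Tamo \cite{st}, they used conflict-free hypergraph matchings \cite{dp,gjkkl} to show that the bound inherited from $(d-1)$-disjunct matrices is asymptotically attained for most pairs $w\ge d\ge3$. They left open the families $w=d+1$, $w=d$, and $d=3$ with $w$ odd, and the pair $(d,w)=(4,7)$. They also asked for deterministic constructions. The first family is the light-weight case, which we settle by a deterministic construction. In the appendix we decide, for each of the other open cases, whether that bound is attained. Constructions for $w=d$ appear in \cite{fr,ksw}.

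Several of our ingredients come from earlier work. F\"uredi and Ruszink\'o \cite{fr} identified triangles and grids as the obstacles to union-freeness in linear hypergraphs. We allow both to occur and use the additional pools to resolve them. To do so we adapt the idea of Alon, Moitra and Sudakov \cite{ams} of leaving a pair of vectors uncovered when they agree in unusually many coordinates. Our second-order lower bound is related to their count of missing edges. Packing copies of a structure with small overlaps is the strategy of \cite{ff87,lsz}; we obtain the overlaps we need from graphs of polynomials, as used in \cite{ks}. The decoder is the ``definite defectives'' rule of \cite{abj}, whose zero-error use corresponds to the strongly separable matrices of \cite{fan}.

Section~\ref{sec:pre} defines the problem and states the main theorem. Section~\ref{sec:design} proves the lower bound and constructs the design. Section~\ref{sec:dec} gives the decoder and proves that it is exact, and Section~\ref{sec:end} concludes.

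\section{THE SCREENING PROBLEM - PRELIMINARIES}\label{sec:pre}

\subsection{Notations}
A design is a binary $t\times n$ matrix $\bPhi$ whose rows are queries and whose columns are specimens. We also call the rows {\it points}, and we identify a column with the set of points in which it has a 1. The weight of $\bPhi$ is the largest size of a column. We write $[k]=\{1,\dots,k\}$, and $\F_q$ for the field with $q$ elements. Logarithms are natural. Throughout, $d\ge3$ is fixed, and implied constants may depend on it.

\subsection{Exact Reconstruction}
We work with the noiseless superimposed channel, in which a query is positive exactly when it contains a carrier. The outcome of the screen is thus the union of the carriers' columns.

\begin{definition}
$\bPhi$ is {\it $d$-disjunct} if no column is contained in the union of at most $d$ others. It is {\it $d$-separable} if distinct sets of at most $d$ columns have distinct unions. $T(n,d)$ is the least number of rows of a $d$-separable design with $n$ columns and weight at most $d+1$.
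\end{definition}

A decoder that is always correct for up to $d$ carriers exists if and only if $\bPhi$ is $d$-separable. A $d$-separable design is $(d-1)$-disjunct, because adding a covered column to its cover does not change the union.

\begin{theorem}\label{thm:main}
For every $d\ge3$ there are $c,C,\delta>0$ such that, for all large $n$,
\begin{equation}\label{eq:main}
 \sqrt{d(d-1)n}+c\,n^{1/3}\;\le\;T(n,d)\;\le\;\sqrt{d(d-1)n}+C\,n^{1/2-\delta}.
\end{equation}
The upper bound is achieved by a design with all columns of size $d+1$ that can be constructed deterministically in time polynomial in $n$ and decoded in $O(n)$ operations. One may take $\delta\ge c_0/(d^2\log d)$ for an absolute constant $c_0>0$.
\end{theorem}

The lower bound is Corollary~\ref{cor:lower}. The remaining assertions follow from Theorems~\ref{thm:count} and~\ref{thm:decode}.

\section{QUERY DESIGN}\label{sec:design}

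\subsection{Constraints On Light Separable Designs}
Call a pair of points {\it empty}, {\it private} or {\it shared} if it lies in no column, in exactly one column, or in several. The first lemma is the usual private-subset argument (see \cite{ff87}).

\begin{lemma}\label{lem:private}
Let $\bPhi$ be $(d-1)$-disjunct, of weight at most $d+1$, and with no row that has exactly one 1. Then every column has size $d$ or $d+1$, and:
\begin{enumerate}
\item[(a)] a column of size $d$ contains no shared pair;
\item[(b)] no two columns have three common points;
\item[(c)] no column contains two disjoint shared pairs;
\item[(d)] every column contains at least $\binom d2$ private pairs.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Each point of a column lies in another column, so a column with at most $d-1$ points would be covered by at most $d-1$ others. A column violating (a) or (b) would be covered by at most $1+(d-2)$ others, and one violating (c) by at most $2+(d-3)$. By (c), the shared pairs in a column of size $d+1$ form a star or a triangle, so there are at most $d$ of them. Since $\binom{d+1}2-d=\binom d2$, this and (a) give (d).
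\end{IEEEproof}

Part (d) gives the leading term of (\ref{eq:main}). The second term arises because separability forces many pairs to be empty.

\begin{theorem}\label{thm:lower}
Every $d$-separable $t\times n$ design of weight at most $d+1$ satisfies
\begin{equation}\label{eq:lower}
 t(t+1)\ge(n-t)\Bigl(d(d-1)+\tfrac14\,t^{-1/3}\Bigr).
\end{equation}
\end{theorem}
\begin{IEEEproof}
As long as some row has exactly one 1, delete the column containing it. Each deletion leaves a new zero row, so $\nu\ge n-t$ columns remain. We may assume $\nu>0$, and we consider only these columns, to which Lemma~\ref{lem:private} applies. Put
\[
 \Delta=\binom t2-\nu\binom d2,\qquad E=\Delta+t .
\]
By (d), each of the following is at most $\Delta$: the number of empty pairs, the number of shared pairs, and the number of columns of size $d+1$ without a shared pair. Since $t(t+1)=\nu d(d-1)+2E$, it suffices to prove $E\ge\nu/(8t^{1/3})$. We may therefore assume $E\le\nu/8$.

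Choose one point in each column of size $d$, and one shared pair in each column that has a shared pair. Call the chosen set the {\it key} of the column, and call the other $d-1\ge2$ points its {\it remainder}. There are at most $E$ different keys. By (a) and (c), every pair inside a remainder is private. By (a) and (b), columns with the same key have disjoint remainders.

Let $\deg(y)$ be the number of empty pairs containing $y$, and call $y$ {\it heavy} if $\deg(y)>L=8Et/\nu$. There are at most $2E/L=\nu/(4t)$ heavy points. A point lies in at most $t$ remainders, since each of them contains a private pair through it. Call a column {\it ordinary} if it has a key and its remainder has no heavy point. The number $\nu'$ of ordinary columns is at least $\nu-\nu/8-\nu/4\ge\nu/2$. By convexity, the number of unordered pairs of ordinary columns with the same key is at least
\begin{equation}\label{eq:pairs}
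 \frac{\nu'}2\Bigl(\frac{\nu'}E-1\Bigr)\ge\frac{\nu'^2}{4E}\ge\frac{\nu^2}{16E}.
\end{equation}

Let $\{A,B\}$ be such a pair. We claim that some point $y$ of one remainder forms empty pairs with two points $z,z'$ of the other. If not, the empty pairs between the remainders form a matching. We can then list the remainders as $(y_i)$ and $(z_i)$, with $i$ taken modulo $d-1$, so that $\{y_i,z_j\}$ is not empty when $i\ne j$. Choose a column $C_i\supseteq\{y_i,z_{i+1}\}$ for each $i$. No $C_i$ equals $A$ or $B$, and the sets $\{A,C_1,\dots,C_{d-1}\}$ and $\{B,C_1,\dots,C_{d-1}\}$ have the same union. This contradicts separability and proves the claim.

The data $(y,\{z,z'\})$ determine $\{A,B\}$. Indeed, the private pair $\{z,z'\}$ determines one column and hence the key, and only one column with that key has $y$ in its remainder. So the number of pairs counted in (\ref{eq:pairs}) is at most
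\[
 \sum_{y\text{ not heavy}}\binom{\deg(y)}2\le\frac L2\cdot2\Delta\le\frac{8E^2t}{\nu}.
\]
Hence $E^3\ge\nu^3/(128t)$, which implies $E\ge\nu/(8t^{1/3})$.
\end{IEEEproof}

\begin{corollary}\label{cor:lower}
$T(n,d)\ge\sqrt{d(d-1)n}+\Omega(n^{1/3})$.
\end{corollary}
\begin{IEEEproof}
We may assume $t\le2d\sqrt n$. Then (\ref{eq:lower}) gives $(t+1)^2\ge d(d-1)n+\Omega(n^{5/6})$. Take square roots.
\end{IEEEproof}

\subsection{Packings with Open Colorings}
The last proof indicates what a good design must look like. Nearly all pairs of points should be covered, and the few empty pairs should lie between columns that have the same key. We now build such a structure.

A {\it packing} is a family of $d$-sets of points, called {\it blocks}, any two of which have at most one common point. A {\it walk of length $k$} is a sequence $x_0,K_1,x_1,\dots,K_k,x_k$ in which $x_{j-1}$ and $x_j$ are distinct points of the block $K_j$, and consecutive blocks are distinct.

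\begin{definition}\label{def:open}
A coloring of the blocks is {\it open} if, for every walk of length $k\in\{2,3\}$ whose blocks all have one color, no block of any color contains both $x_0$ and $x_k$. In particular, $x_0\ne x_k$.
\end{definition}

Fix a prime $q$ with $16d^2<q\le32d^2$, and distinct $\alpha_1,\dots,\alpha_d\in\F_q$ such that
\begin{equation}\label{eq:sidon}
 \alpha_i+\alpha_j=\alpha_k+\alpha_l\quad\Longrightarrow\quad\{i,j\}=\{k,l\}.
\end{equation}
For these one can take $d$ elements of the Erd\H os--Tur\'an Sidon set $\{2ri+(i^2\bmod r):0\le i<r\}$, where $r\in[d,2d]$ is prime \cite{et}. All its pairwise sums are below $q$. Let $D\ge2$ be an integer parameter, and set
\begin{equation}\label{eq:par}
 \mu=\lceil50\log(4q^2D^3)\rceil,\qquad m=q\mu,\qquad N=q^m .
\end{equation}
Let $z(v)$ be the number of zero coordinates of $v\in\F_q^m$. Call $v$ {\it typical} if $\frac34\mu\le z(v)\le\frac54\mu$, and {\it deviant} if $\frac54\mu<z(v)\le4\mu$. Both properties are preserved by nonzero scalars. A deviant vector is neither typical nor zero.

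\begin{lemma}\label{lem:slopes}
There is a set $S$ of at least $(1-1/D)N$ typical vectors, partitioned into classes of size $D$, with the following property. Every linear combination, with nonzero coefficients, of two or three distinct members of one class is deviant.
\end{lemma}
\begin{IEEEproof}
We use Chernoff's bound: a binomial variable with mean $\theta$ differs from $\theta$ by more than $\theta/4$ with probability at most $2e^{-\theta/48}$. In particular, at most a fraction $1/(2D)$ of $\F_q^m$ is not typical.

Fix $Z\subseteq[m]$ with $\frac34\mu\le|Z|\le\frac54\mu$, and let $X_Z$ consist of the vectors whose set of zero coordinates is exactly $Z$. Suppose that $Y\subseteq X_Z$ has the property required of a class and that $|Y|<D$. Let $W$ be the set of combinations, with nonzero coefficients, of one or two distinct members of $Y$. Then $|W|\le q^2D^2$. Say that $v\in X_Z$ {\it fits} $Y$ if $v+\omega$ is deviant for all $\omega\in W$. In that case $v\notin Y$, since $v-v$ is not deviant, and $Y\cup\{v\}$ again has the required property.

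Each $\omega\in W$ vanishes on $Z$ and has $z(\omega)\le4\mu$. For $v$ uniform in $X_Z$, the variable $z(v+\omega)-|Z|$ is binomial with $m-z(\omega)$ trials and success probability $1/(q-1)$. As $q>144$, its mean lies in $[0.97\mu,1.01\mu]$. Except with probability at most $2e^{-\mu/50}$, it lies in $[0.7\mu,1.3\mu]$, and then $v+\omega$ is deviant. So the fraction of $X_Z$ that does not fit $Y$ is at most $2q^2D^2e^{-\mu/50}\le1/(2D)$.

Now start with $Y=\emptyset$ and repeatedly add a vector that fits $Y$ and is not in a finished class. Whenever $|Y|=D$, declare $Y$ a finished class and start again with $Y=\emptyset$. When no vector can be added, every vector outside the finished classes fails to fit the current $Y$. The finished classes thus miss at most a fraction $1/(2D)$ of $X_Z$. Doing this for every $Z$ proves the lemma.
\end{IEEEproof}

Let $\cP_1$ have the point set $[d]\times\F_q^m$ and the blocks
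\[
 \{(i,\,u+\alpha_iv):i\in[d]\},\qquad u\in\F_q^m,\ v\in S .
\]
We call $v$ the {\it slope} of the block, and we color each block by the class of its slope.

\begin{lemma}\label{lem:p1}
$\cP_1$ is a packing with $N|S|$ blocks and at most $N/D$ colors, and its coloring is open.
\end{lemma}
\begin{IEEEproof}
Two points of a block determine $u$ and $v$, which gives the packing property and the counts. Consider a monochromatic walk of length $k\in\{2,3\}$ with points $x_j=(i_j,y_j)$ and slopes $v_j$. Then $i_j\ne i_{j-1}$, and
\[
 y_k-y_0=\sum_{j=1}^k\lambda_jv_j,\qquad\lambda_j=\alpha_{i_j}-\alpha_{i_{j-1}}\ne0 .
\]
Distinct blocks with the same slope are disjoint, so consecutive slopes differ. If all the slopes differ, $y_k-y_0$ is deviant by Lemma~\ref{lem:slopes}. Otherwise $k=3$, $v_1=v_3$, and $y_3-y_0=(\lambda_1+\lambda_3)v_1+\lambda_2v_2$. If $\lambda_1+\lambda_3=0$, then $\alpha_{i_1}+\alpha_{i_3}=\alpha_{i_0}+\alpha_{i_2}$, and (\ref{eq:sidon}) gives $i_1\in\{i_0,i_2\}$, which is false. So $y_k-y_0$ is deviant in this case too. But if a block contained $x_0$ and $x_k$, then $y_k-y_0$ would be zero or typical.
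\end{IEEEproof}

$\cP_1$ covers no pair of points with the same first coordinate, so it misses a constant fraction of all pairs. We remove this loss by the standard inflation of a Steiner system. Recall that an $S(2,d,M)$ is a family of $d$-subsets of $[M]$, here called {\it lines}, that covers every pair exactly once.

\begin{lemma}\label{lem:p2}
Let $\kappa=150\,q\log q$. For every $D\ge2$ there is a packing $\cP_2$ on $V$ points, where $D^{\kappa}\le V=O(D^{\kappa+1})$, that has at least
\[
 \Bigl(1-\frac1D\Bigr)^2\frac{V^2}{d(d-1)}
\]
blocks and an open coloring with at most $2V/D$ colors.
\end{lemma}
\begin{IEEEproof}
By Wilson's theorem \cite{wilson}, an $S(2,d,M_0)$ exists for all large $M_0\equiv1\pmod{d(d-1)}$. By Dirichlet's theorem we may fix one with $M_0$ prime. Placing a copy of it on every affine line of $\F_{M_0}^j$ gives an $S(2,d,M_0^j)$ for each $j\ge1$. So we have an $S(2,d,M)$ with $D\le M\le M_0D$. Each of its lines meets fewer than $d(M-1)/(d-1)<2M$ others. We can therefore label the lines greedily with $2M$ labels so that distinct intersecting lines have different labels.

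Take the point set $[M]\times\F_q^m$. Then $V=MN$, and the bounds on $V$ follow from (\ref{eq:par}). For every line $\ell$, place a copy of $\cP_1$ on $\ell\times\F_q^m$. Color each block by the label of $\ell$ together with its color in $\cP_1$. Two distinct points of a block have distinct first coordinates, and these determine $\ell$. Hence the result is a packing. It has $\frac{M(M-1)}{d(d-1)}N|S|$ blocks and at most $2MN/D$ colors, as required.

Intersecting blocks of the same color belong to the same line. So a monochromatic walk of length 2 or 3 stays in one copy of $\cP_1$, and its ends are distinct by Lemma~\ref{lem:p1}. A block containing both ends would belong to that copy, which Lemma~\ref{lem:p1} excludes.
\end{IEEEproof}

\subsection{The Tagged Design}
An open coloring controls each color separately. One more step is needed to control how three colors interact.

Let $p\ge V$ be prime. Identify the points of $\cP_2$ with distinct elements of $\F_p$, and do the same with its colors, of which there are at most $V$. For a color $g$ and $a,b\in\F_p^2$, define
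\[
 f_{g,a,b}(x)=a+bx+\gamma(g)\,x^2\in\F_p^2,\qquad\gamma(g)=(g,g^2).
\]
The graph of $f_{g,a,b}$ over $\F_p$ is called a {\it curve}. Since $p>2$, different triples $(g,a,b)$ give different curves. The family $\cP_3$ has the $p^2V$ points $(x,y)$, where $x$ is a point of $\cP_2$ and $y\in\F_p^2$. For each block $K$ of $\cP_2$, of color $g$, and all $a,b\in\F_p^2$, it has the block
\begin{equation}\label{eq:lift}
 \{(x,f_{g,a,b}(x)):x\in K\}.
\end{equation}
We call $K$ the {\it base} of this block and $(g,b)$ its {\it tag}.

\begin{definition}
The {\it tagged design} has one query for each point of $\cP_3$ and one for each tag. It has one specimen for each block of $\cP_3$. This specimen enters the $d$ queries of its points and the query of its tag.
\end{definition}

\begin{lemma}\label{lem:p3}
\begin{enumerate}
\item[(a)] The blocks (\ref{eq:lift}) are distinct and form a packing.
\item[(b)] Intersecting blocks with the same tag come from the same curve.
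\item[(c)] The coloring of $\cP_3$ by tags is open.
\item[(d)] If every two of three distinct curves $\Gamma_1,\Gamma_2,\Gamma_3$ have at least two common points, then $\Gamma_1\cap\Gamma_2=\Gamma_1\cap\Gamma_3$, and this set has exactly two points.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Two points of a block have distinct first coordinates. These determine $K$ and hence $g$, and the second coordinates then determine $a$ and $b$.

(b) The tag and one point determine $a$.

(c) By (b), consecutive blocks of a monochromatic walk come from the same curve, so their bases are distinct. Projecting to the first coordinate therefore gives a monochromatic walk of the same length in $\cP_2$. If a block contained both ends of the original walk, its base would contain both ends of the projected walk, contrary to Lemma~\ref{lem:p2}.

(d) Let $\Gamma_i$ be the graph of $f_i$, with quadratic coefficient $\gamma_i=\gamma(g_i)$. For $i\ne j$, both components of $f_i-f_j$ have degree at most two and vanish at two common arguments. Thus $f_i-f_j=(\gamma_i-\gamma_j)h_{ij}$, where $h_{ij}$ is the monic quadratic with those two roots. As $f_i\ne f_j$, we have $g_i\ne g_j$, and the two curves meet exactly above the roots of $h_{ij}$. The identity $(f_1-f_2)+(f_2-f_3)=f_1-f_3$ becomes
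\[
 (\gamma_1-\gamma_2)(h_{12}-h_{13})+(\gamma_2-\gamma_3)(h_{23}-h_{13})=0 .
\]
The vectors $\gamma_1-\gamma_2$ and $\gamma_2-\gamma_3$ are independent, since their determinant is $(g_1-g_2)(g_2-g_3)(g_3-g_1)$. So $h_{12}=h_{13}$.
\end{IEEEproof}

\subsection{Choosing the Parameters}
\begin{theorem}\label{thm:count}
Let $\delta=1/(7(\kappa+1))$. For all large $n$, there is a tagged design with at least $n$ specimens and at most $\sqrt{d(d-1)n}+O(n^{1/2-\delta})$ queries. It can be constructed deterministically in time polynomial in $n$.
\end{theorem}
\begin{IEEEproof}
Take $D=\lfloor n^\delta\rfloor$, so that $V=O(n^{1/7})$. Put
\[
 t_0=\sqrt{d(d-1)n},\qquad p_0=\Bigl(\frac{t_0}{(1-1/D)V}\Bigr)^{1/2}.
\]
Then $p_0=\Omega(n^{5/28})$, so $p_0\ge V$ for large $n$. Let $p$ be the least prime with $p\ge p_0$. Baker, Harman and Pintz \cite{bhp} proved that $[x-x^{0.525},x]$ contains a prime for all large $x$. Since $p_0\ge V\ge D^\kappa$, it follows that $p=(1+O(1/D))p_0$.

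By Lemma~\ref{lem:p2}, the number of specimens is at least
\[
 p^4\Bigl(1-\frac1D\Bigr)^2\frac{V^2}{d(d-1)}\ge\frac{t_0^2}{d(d-1)}=n,
\]
and the number of queries is at most
\[
 p^2V+p^2\cdot\frac{2V}D=\bigl(1+O(1/D)\bigr)t_0 .
\]
The system $S(2,d,M_0)$ depends only on $d$. The greedy procedures in Lemmas~\ref{lem:slopes} and~\ref{lem:p2} take time polynomial in $V$, the prime $p$ can be found by trial division, and the rest of the construction is given by formulas.
\end{IEEEproof}

Surplus columns are discarded. Since $q\le32d^2$, the exponent $\delta$ is as large as claimed in Theorem~\ref{thm:main}.

\subsection{Comparison to Disjunct Designs}
Table~\ref{tab} compares the leading terms. For three carriers at weight four, the Chinese design uses about $4\sqrt n$ queries, the best disjunct design about $3.46\sqrt n$, and the tagged design about $2.45\sqrt n$.

The saving has two costs. First, the tag pools are few and hence large, with average size $\Omega(n^{1/2+\delta})$, whereas the pools of the Chinese design have size about $\sqrt n$. Second, our constants are far too large for screens of a few thousand specimens. The comparison is asymptotic.

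\begin{table}[!ht]
\centering
\caption{Designs of Weight $d+1$ That Identify Up to $d$ Carriers}
\label{tab}
\begin{tabular}{lll}
\hline\hline
Design & Limit of $t/\sqrt n$ & Asymptotically optimal among\\
\hline
Chinese \cite{erlich}, Reed--Solomon \cite{ks,iko} & $d+1$ & \\[0.5ex]
Steiner system \cite{ks,wilson} & $\sqrt{d(d+1)}$ & $d$-disjunct designs\\[0.5ex]
Tagged design & $\sqrt{d(d-1)}$ & all designs\\
\hline
\end{tabular}
\end{table}

\section{RECONSTRUCTION ALGORITHM}\label{sec:dec}
The decoder makes two passes over the design.
\begin{enumerate}
\item Mark a specimen as a {\it candidate} if all its $d+1$ queries are positive.
\item Report each candidate that is the only candidate in one of its queries.
\end{enumerate}
The first pass is the pattern consistency decoder used in \cite{erlich}, and the second is the rule of \cite{abj}. With the columns stored as lists, both take $O(n)$ operations.

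Every carrier is a candidate. We call the other candidates {\it false}. In this section we identify a specimen with its block in $\cP_3$, so two specimens {\it meet} if their blocks have a common point. We assume throughout that there are at most $d$ carriers.

Suppose that $B$ is a false candidate. Each of its $d$ points lies in a carrier, and each carrier contains at most one of them. Hence:
\begin{itemize}
\item[$(*)$] there are exactly $d$ carriers, $B$ meets each of them, and the $d$ meeting points are distinct.
\end{itemize}
The tag query of $B$ is also positive, so some carrier has the same tag as $B$. We choose one and call it the {\it mate} of $B$.

\begin{lemma}\label{lem:mate}
A mate meets no other carrier. Distinct false candidates have distinct tags, and hence distinct mates.
\end{lemma}
\begin{IEEEproof}
Let $A$ be the mate of $B$, and let $A'$ be another carrier. Let $B$ meet $A$ in $y$ and $A'$ in $z$. By $(*)$, $y\notin A'$. If $x\in A\cap A'$, then $x,A,y,B,z$ is a monochromatic walk with both ends in $A'$, contrary to Lemma~\ref{lem:p3}(c).

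Now let $B'\ne B$ be a false candidate with the same tag as $B$, meeting $A$ in $y'$ and $A'$ in $z'$. If $y=y'$, consider $z,B,y,B',z'$. If $y\ne y'$, consider $z,B,y,A,y',B',z'$. In either case we have a monochromatic walk with both ends in $A'$, which is again impossible.
\end{IEEEproof}

\begin{lemma}\label{lem:two}
There are at most two false candidates.
\end{lemma}
\begin{IEEEproof}
Suppose that $B_1,B_2,B_3$ are distinct false candidates, with mates $A_1,A_2,A_3$. By $(*)$ and Lemma~\ref{lem:p3}(b), $A_i$ and $B_i$ come from one curve $\Gamma_i$. By Lemma~\ref{lem:mate}, the three curves are distinct and the three mates are pairwise disjoint. Let $x_{ij}$ be the common point of $A_i$ and $B_j$. For $i\ne j$, the points $x_{ij}$ and $x_{ji}$ are distinct and lie in $\Gamma_i\cap\Gamma_j$. Lemma~\ref{lem:p3}(d) now gives $\{x_{12},x_{21}\}=\{x_{13},x_{31}\}$. But $x_{21}\in A_2$, while $x_{13}\in A_1$ and $x_{31}\in A_3$. This is a contradiction.
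\end{IEEEproof}

\begin{theorem}\label{thm:decode}
In a tagged design with at most $d$ carriers, the decoder reports exactly the carriers. In particular, the design is $d$-separable. The same holds after any columns are deleted.
\end{theorem}
\begin{IEEEproof}
A reported specimen is the only candidate in a positive query, so it is a carrier. Conversely, let $A$ be a carrier and let $k$ be the number of false candidates. We claim that $A$ meets at most $d-1$ other candidates. If $A$ is a mate, it meets only false candidates, and $k\le2\le d-1$ by Lemma~\ref{lem:two}. If $A$ is not a mate, it misses the $k$ mates by Lemma~\ref{lem:mate}. It therefore meets at most $d-1-k$ other carriers and $k$ false candidates. This proves the claim.

Each of these candidates contains only one of the $d$ points of $A$. So some point of $A$ lies in no other candidate, and $A$ is reported. The argument uses only Lemma~\ref{lem:p3}, which remains true when blocks are deleted.
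\end{IEEEproof}

This completes the proof of Theorem~\ref{thm:main}.

\section{CONCLUSION}\label{sec:end}
For every $d\ge3$, we determined the asymptotic number of queries needed to identify $d$ carriers with $d+1$ samples per specimen. It is smaller than the optimum for disjunct designs by the factor $\sqrt{(d-1)/(d+1)}$, and one additional decoding pass is enough to obtain this saving.

We showed that the second-order term grows polynomially, but we did not determine its exponent, which lies between $1/3$ and $1/2-\delta$. It also remains to find tagged designs of practical size. Finally, our lower bound concerns yes/no answers. The design can be used when read counts are available, but the counts may permit fewer queries.

\appendices
\section{The Other Weights}
Let $U_d(t,w)$ and $F_d(t,w)$ be the largest numbers of columns in a $d$-separable and in a $d$-disjunct design, respectively, with $t$ rows and all columns of size $w$. Then $U_d(t,w)\le F_{d-1}(t,w)$. In this appendix $w$ is fixed as well, and $t\to\infty$.

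\begin{theorem}
Let $w\ge d\ge3$. If $w=d$, or if $d=3$ and $w$ is odd, then $\limsup U_d(t,w)/F_{d-1}(t,w)<1$. In all other cases the ratio tends to 1.
\end{theorem}
\begin{IEEEproof}
By \cite[Theorem 1.1]{lsz}, the ratio tends to 1 outside the two families named in the statement, the family $w=d+1$, and the pair $(d,w)=(4,7)$.

{\it The case $w=d+1$.} Deleting columns as in Theorem~\ref{thm:lower} and applying Lemma~\ref{lem:private}(d) gives $F_{d-1}(t,d+1)\le t+\binom t2/\binom d2$. Theorem~\ref{thm:main} gives $U_d(t,d+1)\ge(1-o(1))t^2/(d(d-1))$. So the ratio tends to 1.

In the remaining cases $w=(d-1)(k-1)+1$ with $k\ge2$, where $k=2$, or $d=3$, or $(d,k)=(4,3)$. From a $(d-1)$-disjunct design, repeatedly delete a column that has a $(k-1)$-subset lying in no other remaining column. At most $\binom t{k-1}$ columns are deleted. Afterwards no $k$-set lies in two columns, since either of them would be covered by at most $1+(w-k)/(k-1)=d-1$ others. Conversely, any family of $w$-sets that covers each $k$-set at most once is $(d-1)$-disjunct. By \cite[Theorem 1.1]{gjkkl}, there is such a family with $(1-o(1))\binom tk/\binom wk$ members in which any $j$ members, $2\le j\le8$, span more than $(w-k)j+k$ points. In particular,
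\[
 F_{d-1}(t,w)=(1+o(1))\binom tk\Big/\binom wk .
\]

{\it The case $(d,w)=(4,7)$.} We show that the family just quoted, with $k=3$, is 4-separable. Suppose that two distinct sets of at most four members have the same union. As the family is 3-disjunct, both sets have four members. Say they have $4-s$ in common, where $s\ge1$. Two members share at most two points, so the union has at most $\min\{28,\,7(4-s)+2s^2\}$ points. For $s=1,2,3,4$ this equals $23,22,25,28$, which is at most $4(4+s)+3$ in each case. But the union is spanned by $4+s$ members, a contradiction.

{\it The cases $k=2$ and $d=3$.} Suppose that, for infinitely many $t$, there are $d$-separable designs with $(1-o(1))\binom tk/\binom wk$ columns. After the deletions above, each $k$-set lies in at most one column, and only $o(t^k)$ of them lie in none. A $(k-1)$-set lies in $\Omega(t)$ columns on average. By convexity, $\Omega(t^{k+1})$ pairs $\{A,B\}$ of columns have $|A\cap B|=k-1$.

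For such a pair, partition the symmetric difference into $d-1$ sets of size $k$, each with $k-1$ points in one column and one point in the other. For $k=2$, take any perfect matching between $A\setminus B$ and $B\setminus A$. For $d=3$, both differences have $k$ points, and we exchange one point between them. If all $d-1$ parts were contained in columns, adding $A$ or $B$ to those columns would give the same union. So some part lies in no column.

A given $k$-set is such a part for only $O(t)$ pairs. Indeed, there are $k$ choices of the single point and at most $t$ columns through the other $k-1$ points. There are then $O(1)$ choices of $A\cap B$, which together with the single point determines the second column. Hence $\Omega(t^k)$ of the $k$-sets lie in no column, a contradiction.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{erlich} Y. Erlich, A. Gordon, M. Brand, G. J. Hannon, and P. P. Mitra, ``Compressed genotyping,'' {\it IEEE Trans. Inf. Theory}, vol.~56, 2010; arXiv:0909.3691.
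\bibitem{ks} W. H. Kautz and R. C. Singleton, ``Nonrandom binary superimposed codes,'' {\it IEEE Trans. Inf. Theory}, vol.~10, 1964.
\bibitem{wilson} R. M. Wilson, ``An existence theory for pairwise balanced designs, III: Proof of the existence conjectures,'' {\it J. Combin. Theory Ser. A}, vol.~18, 1975.
\bibitem{iko} H. A. Inan, P. Kairouz, and A. \"Ozg\"ur, ``Sparse combinatorial group testing,'' {\it IEEE Trans. Inf. Theory}, vol.~66, 2020; arXiv:1711.05403.
\bibitem{ff87} P. Frankl and Z. F\"uredi, ``Colored packing of sets,'' {\it Ann. Discrete Math.}, vol.~34, 1987.
\bibitem{ff84} P. Frankl and Z. F\"uredi, ``A new extremal property of Steiner triple-systems,'' {\it Discrete Math.}, vol.~48, 1984.
\bibitem{lsz} M. Liu, C. Shangguan, and C. Zhang, ``Sharp asymptotic bounds for uniform union-free hypergraphs,'' arXiv:2605.11949, 2026.
\bibitem{st} C. Shangguan and I. Tamo, ``New Tur\'an exponents for two extremal hypergraph problems,'' {\it SIAM J. Discrete Math.}, vol.~34, 2020.
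\bibitem{dp} M. Delcourt and L. Postle, ``Finding an almost perfect matching in a hypergraph avoiding forbidden submatchings,'' arXiv:2204.08981, 2022.
\bibitem{gjkkl} S. Glock, F. Joos, J. Kim, M. K\"uhn, and L. Lichev, ``Conflict-free hypergraph matchings,'' {\it J. London Math. Soc.}, vol.~109, 2024; arXiv:2205.05564.
\bibitem{fr} Z. F\"uredi and M. Ruszink\'o, ``Uniform hypergraphs containing no grids,'' {\it Adv. Math.}, vol.~240, 2013.
\bibitem{ksw} X. Kong, C. Shangguan, and X. Wang, ``A near-quadratic lower bound for the Brown--Erd\H os--S\'os $(9,6)$-problem,'' arXiv:2611.05261, 2026.
\bibitem{ams} N. Alon, A. Moitra, and B. Sudakov, ``Nearly complete graphs decomposable into large induced matchings and their applications,'' {\it J. Eur. Math. Soc.}, vol.~15, 2013; arXiv:1111.0253.
\bibitem{abj} M. Aldridge, L. Baldassini, and O. Johnson, ``Group testing algorithms: Bounds and simulations,'' {\it IEEE Trans. Inf. Theory}, vol.~60, 2014.
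\bibitem{fan} J. Fan, H.-L. Fu, Y. Gu, Y. Miao, and M. Shigeno, ``Strongly separable matrices for nonadaptive combinatorial group testing,'' arXiv:2010.02518, 2020.
\bibitem{et} P. Erd\H os and P. Tur\'an, ``On a problem of Sidon in additive number theory, and on some related problems,'' {\it J. London Math. Soc.}, vol.~16, 1941.
\bibitem{bhp} R. C. Baker, G. Harman, and J. Pintz, ``The difference between consecutive primes, II,'' {\it Proc. London Math. Soc.}, vol.~83, 2001.
\end{thebibliography}
\end{document}
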